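# The Cost of Sharing in the Throughput-AoI Capacity Region: A Bound Uniform in Link Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $N$ devices that send status updates over $M$ channels. Each transmission of device $i$ succeeds independently with a known probability $p_i$, and its outcome is known before the next slot. Wang and Hou described the throughput-AoI capacity region of this system under a second-order approximation of the Age of Information (AoI). We ask how much true freshness a device must lose by sharing the channels, compared with spending the same airtime on a private channel.

For any airtime fractions $r_i\in(0,1)$ with $\sum_i r_i\le M$, we construct a policy under which no device loses throughput and the AoI of every device $i$ is at most $1+14r_i\sqrt\varepsilon+49\varepsilon$ times its private-channel optimum, where $\varepsilon=r_{\max}/(M(1-r_{\max}))$. The bound holds at full load, does not depend on the $p_i$, and does not require any two devices to be alike. For every $N\ge2M$, a symmetric network shows that the gap has the optimal order. It also follows that the second-order outer bound can overstate an achievable AoI by a factor approaching two.

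## 1 Introduction

Remote sensing applications need data that is both plentiful and fresh. Wang and Hou [1] expressed these two needs through the throughput-AoI capacity region. They approximate the AoI of a device by a function of the mean and temporal variance of its deliveries. Devices are then coupled in two ways: they divide the airtime, and they divide a system-wide variance created by transmission failures.

The first coupling is unavoidable. This paper asks how strong the second one is for the true AoI. *If a device is given a fixed fraction of airtime, how much worse off must it be than on a private channel, whatever the link qualities of its neighbors?*

There are reasons to expect a large loss. At full load, every retransmission delays another device. Serving each device until it succeeds makes strong devices wait for weak ones. Random scheduling isolates the devices, but roughly doubles their AoI. The second-order outer bound even predicts that a sufficiently weak device cannot escape this doubling.

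We show that the loss vanishes, uniformly over all link qualities, as the largest airtime fraction tends to zero. It also vanishes as $M$ grows, if the fractions stay bounded away from one. Our policy lets a device sleep after each delivery and then join a queue. Sleeps shorten gradually when the queue is short, which keeps all channels busy while changing each device's rhythm only slightly. The policy simulates a closed product-form queueing network whose queue-length distribution can be made independent of the $p_i$.

Our contributions are as follows.

- For all airtime fractions below one with sum at most $M$, we give an explicit inner bound for the true AoI of every device, with no loss of throughput (Theorem 2).
- We show that its gap to the outer bound has the optimal worst-case order for every $N\ge 2M$ (Theorem 3).
- We derive guarantees for the four optimization problems of [1], and extend the result to channel-dependent success probabilities when individual demands are small (Section 7).

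Section 2 reviews earlier work and Section 3 gives the model. Section 4 introduces the private-channel benchmark. Sections 5 and 6 establish the outer and inner bounds. Section 7 gives applications and Section 8 concludes.

## 2 Related Work

Kadota et al. [4, 5] derived lower bounds on weighted AoI over one unreliable channel. They showed that a randomized policy is within a factor two of optimal, also under throughput constraints. Ceran et al. [6] solved the problem of a single link with an airtime budget. Our benchmark is their optimal value, and our outer bound is the standard relaxation built from it.

Sharper guarantees are known asymptotically. Maatouk et al. [7] studied the optimality of Whittle's index when $M$ grows in proportion to $N$. Jiang [8] used fluid limits to show that serving a random device among those above an age threshold is asymptotically optimal on one channel. That policy is the closest to ours. Both works fix finitely many device classes, with fixed success probabilities, before letting $N$ grow, and neither prescribes throughputs. To our knowledge, no published guarantee approaches one uniformly over success probabilities and throughput vectors.

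Guo et al. [3] developed second-order network optimization. Wang and Hou applied it to the present model [1] and to channel-dependent success probabilities [2]. Their AoI conclusions are conditional on the second-order approximation, which we do not use.

We borrow several classical tools: product-form networks [9, 10], the arrival theorem [11], moment inequalities for log-concave laws [12], and vertex rounding of assignments [13]. The versions we need are proved below.

## 3 System Model

We use the model of [1]. In each slot, a base station (BS) schedules at most $M$ of the $N\ge M$ devices. A scheduled device $i$ sends a fresh update, which is delivered with probability $p_i\in(0,1]$, independently of other transmissions and of the past. The BS knows the $p_i$ and all past outcomes, and may randomize. Extra transmissions never hurt, so requiring exactly $M$ of them changes nothing.

Let $Z_i(t)$ indicate a delivery from device $i$ in slot $t$. Its age satisfies $a_i(t+1)=1$ if $Z_i(t)=1$, and $a_i(t+1)=a_i(t)+1$ otherwise.

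**Definition 1** ([1]). The pairs $\{(m_i,h_i)\}$ are *feasible* if some policy ensures, almost surely and for all $i$,
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TZ_i(t)\ge m_i,\qquad \limsup_{T\to\infty}\frac1T\sum_{t=1}^Ta_i(t)\le h_i .$$
The feasible vectors form the *throughput-AoI capacity region*.

An inter-delivery time $X$ contributes $X(X+1)/2$ to the cumulative age. Hence, if the inter-delivery times have long-run mean $1/\mu$ and variance $\operatorname{Var}X$, the AoI is exactly
$$\frac1{2\mu}+\frac12+\frac\mu2\operatorname{Var}X. \tag{1}$$

## 4 The Private-Channel Benchmark

Consider a lone device with success probability $p$ and throughput $\mu\in(0,p]$, so that its airtime is $\mu/p$. Put $\tau=1/\mu-1/p$. After each delivery, let it wait $\lfloor\tau\rfloor$ or $\lfloor\tau\rfloor+1$ slots, with mean $\tau$, and then transmit until it succeeds. By (1), its AoI is
$$H(p,\mu):=\frac1{2\mu}+\frac12+\frac\mu2\left(\frac{1-p}{p^2}+\psi(\tau)\right). \tag{2}$$
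Here $\psi(u)=(u-\lfloor u\rfloor)(1-u+\lfloor u\rfloor)$ is the variance of the unbiased rounding of $u$. The function $\psi$ is 1-periodic, 1-Lipschitz and at most $1/4$. In particular,
$$1\le 2\mu H(p,\mu)\le 1+2\mu/p. \tag{3}$$

**Lemma 1.** *Let $\nu_0=1$ and $\nu_{k+1}=\max\{\nu_k-\mu,(1-p)\nu_k\}$. Then $H(p,\mu)=\sum_{k\ge0}\nu_k$. Consequently, $H$ is nonincreasing and convex in $\mu$.*

*Proof.* Let $j=\lfloor\tau\rfloor$. The first branch attains the maximum exactly when $\nu_k\ge\mu/p=1-\tau\mu$. So $\nu_k=1-k\mu$ for $k\le j+1$, and $\nu_{k+1}=(1-p)\nu_k$ for $k\ge j+1$.

Under the waiting policy, each of the ages $1,\dots,j+1$ occurs once per delivery, and the device transmits at every larger age. Thus $\nu_k$ is the frequency with which the age exceeds $k$, and the sum is the AoI. By induction, each $\nu_k$ is nonincreasing and convex in $\mu$. ∎

The *airtime demand* of a device with requirements $(m_i,h_i)$ is
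$$x_i:=\min\{x\in(0,1]:\ p_ix\ge m_i,\ H(p_i,p_ix)\le h_i\},$$
with $x_i=\infty$ if no such $x$ exists.

## 5 An Outer Bound of the Capacity Region

We include a sample-path proof of the standard relaxation, since we reuse the argument later.

**Theorem 1.** *If $\{(m_i,h_i)\}$ is feasible, then $\sum_ix_i\le M$.*

*Proof.* On a sample path, pass to a subsequence of horizons along which the countably many frequencies below converge. Let $\mu_i\ge m_i$ be the frequency of deliveries of device $i$, and let $f_k$ be that of $\{a_i>k\}$.

By the martingale strong law, device $i$ is scheduled with frequency $\mu_i/p_i$. So $\mu_i\le p_i$ and $\sum_i\mu_i/p_i\le M$. The same law shows that $\{a_i>k,\ Z_i=1\}$ has frequency at most $\min\{\mu_i,p_if_k\}$. Therefore
$$f_{k+1}\ge\max\{f_k-\mu_i,(1-p_i)f_k\}.$$
Fatou's lemma gives $h_i\ge\sum_kf_k$. This forces $\mu_i>0$, and Lemma 1 gives $h_i\ge H(p_i,\mu_i)$. Hence $x_i\le\mu_i/p_i$. ∎

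## 6 An Inner Bound of the Capacity Region

**Theorem 2.** *Let $r_i\in(0,1)$ satisfy $\sum_ir_i\le M$. Put $\mu_i=p_ir_i$, $r_{\max}=\max_i r_i$ and*
$$\varepsilon=\frac{r_{\max}}{M(1-r_{\max})}.$$
*There is a policy under which, almost surely, every device $i$ has throughput at least $\mu_i$ and AoI at most*
$$H(p_i,\mu_i)+\frac{7\sqrt\varepsilon}{p_i}+\frac{49\,\varepsilon}{2\mu_i}\ \le\ \bigl(1+14r_i\sqrt\varepsilon+49\varepsilon\bigr)H(p_i,\mu_i). \tag{4}$$

To compare the two theorems, take any point of the outer bound with all $x_i<1$ and set $r_i=x_i$. The point becomes feasible once each $h_i$ is multiplied by the factor in (4), with every $m_i$ unchanged. For $M=1$ and $r_{\max}\le1/2$, this factor is $1+O(r_{\max})$. For equal airtimes at full load, $\varepsilon=1/(N-M)$. The constants are not optimized, and (4) improves on the factor two only when $\varepsilon$ is small.

We begin the proof with two reductions. First, we may assume $\sum_ir_i=M$, by adding simulated devices with airtimes at most $r_{\max}$. In particular, $N\ge M+1$.

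Second, we may assume $\varepsilon\le1/25$. Otherwise, schedule in each slot an independent random $M$-set with inclusion probabilities $r_i$. This gives AoI $1/\mu_i\le H(p_i,\mu_i)+1/(2\mu_i)$, which satisfies (4).

### 6.1 The sleep-and-queue policy

Define
$$v(k)=\frac{k}{k+2},\qquad \varphi(k)=(k+1)(k+2),\qquad\text{so that}\quad \varphi(k)v(k)=\varphi(k-1)\quad(k\ge0). \tag{5}$$

The BS simulates a continuous-time *virtual system* with parameters $\theta_i>0$ and an integer $L$. Each device is either asleep or in a first-in first-out queue. Initially all devices are queued. Let $Q$ be the queue length and $K=Q-M+1$.

- The head of the queue is served at rate $v(K)$. A service of device $i$ succeeds with probability $p_i$. After a failure the device moves to the tail, and after a success it falls asleep.
- A sleep of device $i$ consists of $L$ independent exponential phases, each of mean $\theta_i/L$. The device then joins the tail.

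Since $v(0)=0$, we always have $Q\ge M-1$.

In each real slot, the *sleep-and-queue* (SQ) policy does the following.

1. It runs the virtual system until $Q\ge M$. No service occurs during this step.
2. It schedules the first $M$ devices in the queue.
3. It runs the virtual system through its next $M$ services, using the real outcomes.

These services are of exactly the scheduled devices, because the queue is first-in first-out. Each outcome is consulted only at its own service, so the simulation has the law of the virtual system. Service number $n$ takes place in real slot $\lceil n/M\rceil$.

### 6.2 The stationary distribution

Put $\kappa_i=1/(p_i\theta_i)$. Define a law on sets $S$ of at least $M$ devices by
$$\mathsf P(S)\ \propto\ (|S|-1)!\ \varphi(|S|-M)\prod_{i\in S}\kappa_i. \tag{6}$$
Let $\mathsf P_i$ be the law of $k=|S|-M$ given $i\in S$. Write $\mathsf E$ and $\mathsf E_i$ for the corresponding expectations. Let $e_n$ be the $n$th elementary symmetric polynomial of the $\kappa_j$, and let $e_n^{-i}$ be the same polynomial with $\kappa_i$ omitted. Then
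$$\mathsf P_i(k)\ \propto\ \varphi(k)\,n!\,e_n^{-i},\qquad n=M-1+k. \tag{7}$$

A *cycle* of device $i$ runs from one of its successful services to the next. We write $\mathbb E$ for the long-run average over cycles.

**Lemma 2.** *These long-run averages exist almost surely, and the following hold.*

*(a) The fraction of services given to device $i$ is $\mathsf P(i\in S)/\mathsf E|S|$.*

*(b) For every function $g$, $\ \mathbb E\int_{\rm sleep}g(K(u))\,du=\theta_i\,\mathsf E_ig(k)$.*

*(c) Given that the cycle contains an $l$th visit to the queue, device $i$ joins behind $M-1+k_l$ devices, where $k_l\sim\mathsf P_i$.*

*(d) The index modulo $M$ of the service that starts a cycle is uniform and independent of the evolution of the queue and the sleepers during the cycle.*

*Proof.* Let the state record the ordered queue, the attempt number $l\ge1$ of each queued device in its current cycle, the phase of each sleeper, and the number of services modulo $M$. If $p_i=1$, only $l=1$ is allowed for device $i$. Give a state the weight
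$$w=\varphi(K)\prod_{i\text{ queued}}(1-p_i)^{l_i-1}\prod_{j\text{ asleep}}\frac{\theta_j}{L}.$$
Let $w_{-i}$ be the same expression with device $i$ deleted, both from the products and from the count $K$.

*Balance.* For a sleeper $j$, the flow out of the state by completion of its phase is $wL/\theta_j=w_{-j}$. The flow into the state by $j$ entering that phase is also $w_{-j}$. This is immediate unless it is the first phase, in which case (5) gives the inflow $\sum_lp_j(1-p_j)^{l-1}w_{-j}=w_{-j}$.

The flow out by a service is $wv(K)$. The only remaining inflow is by the tail device $i$ joining the queue. If $l_i=1$, it has just woken, and the flow is $w\varphi(K-1)/\varphi(K)=wv(K)$. If $l_i>1$, it has just failed in a state of weight $w/(1-p_i)$, and the flow is again $wv(K)$. When $K=0$, both flows vanish.

Thus $w$ is invariant. It is summable and the rates are bounded, so every state is positive recurrent. In particular, reachability is symmetric.

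*Irreducibility.* Every state leads to a *full* state, in which all devices are queued with $l=1$. From a full state, one success followed by a wake-up rotates the queue and increments the counter. Two successes in a row are also possible, since $N\ge M+1$, and the two devices may wake in either order. So full states that differ only by exchanging the last two devices communicate. Conjugating by rotations gives all adjacent exchanges with the counter fixed. Hence all full states communicate, and the ergodic theorem applies.

*Rates.* Sum $w_{-i}$ over the configurations in which $n=M-1+k$ other devices are queued. Attempt numbers contribute $1/p_j$, phases contribute $\theta_j$, and orders contribute $n!$. Up to a factor independent of $i$ and $k$, the result is $p_i\kappa_i\varphi(k)\,n!\,e_n^{-i}$. With $w$ normalized, it therefore equals $\lambda_i\mathsf P_i(k)$, where $\lambda_i\propto p_i\mathsf P(i\in S)$.

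This is the rate at which $i$ wakes and finds $n$ devices queued. So $\lambda_i$ is its cycle rate and $\lambda_i/p_i$ is its service rate, which proves (a). The probability that $i$ sleeps while $K=k$ is $\theta_i\lambda_i\mathsf P_i(k)$. The rate of its $l$th visits that find $n$ devices is $(1-p_i)^{l-1}\lambda_i\mathsf P_i(k)$. Dividing by $\lambda_i$ proves (b) and (c). Finally, neither $w$ nor any transition rate depends on the counter, which proves (d). ∎

### 6.3 Choosing the sleep times

Set $W=\varepsilon^{-1/2}\ge5$.

**Lemma 3.** *The $\kappa_i$ can be chosen so that $\mathsf P(i\in S)=r_i(1+W/M)$ for all $i$. With this choice, $\mathsf E|S|=M+W$, and SQ gives each device $i$ throughput exactly $\mu_i$.*

*Proof.* Let $y_i=r_i(1+W/M)$. Since $W<1/\varepsilon$, we have $0<y_i<1$, and also $\sum_iy_i=M+W>M$. So $y$ is interior to $\{z\in[0,1]^N:\sum_iz_i\ge M\}$, the convex hull of the indicator vectors of the sets in (6). It follows that
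$$u\mapsto\log\sum_{|S|\ge M}(|S|-1)!\,\varphi(|S|-M)\,e^{\sum_{i\in S}u_i}-u\cdot y$$
tends to infinity as $\|u\|\to\infty$. At a minimizer the gradient vanishes, so $\kappa_i=e^{u_i}$ gives the required marginals. By Lemma 2(a), device $i$ receives a fraction $r_i/M$ of the services, and each slot contains $M$ services. ∎

We fix these $\kappa_i$, which do not depend on the success probabilities, and set $\theta_i=1/(p_i\kappa_i)$. The next lemma shows that every device sees a nearly constant server speed and a short queue.

**Lemma 4.** *For every $i$, the mean $\bar k=\mathsf E_ik$ satisfies $W\le\bar k\le2W+1$. Moreover,*
$$\operatorname{sd}_{\mathsf P_i}v(k)\le\frac3W\,\mathsf E_iv(k),\qquad \mathsf E_ik^2\le\frac43\bar k^2+\bar k,$$
*where $\operatorname{sd}$ denotes standard deviation.*

*Proof.* We use two facts about log-concavity. First, by Newton's inequalities, $n!\,e_n$ and $n!\,e_n^{-i}$ are log-concave in $n$, and hence so is $e_n^{-i}$.

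Second, if $b_0,b_1,\dots$ is a finite positive log-concave sequence and $T_j=\sum_k\binom{k+j}{j}b_k$, then
$$T_{j-1}T_{j+1}\le T_j^2\qquad(j\ge1). \tag{8}$$
To see this, let $c$ be such a sequence, with tail sums $c'_k=\sum_{l\ge k}c_l$. The ratio $c'_k/c_k$ is nonincreasing. So $c'_{k+1}/c'_k=1-c_k/c'_k$ is nonincreasing, and $c'$ is log-concave. Also,
$$c''_0=\sum_kc'_k\le\frac{c'_0}{c_0}\sum_kc_k=\frac{(c_0')^2}{c_0}.$$
Since $T_j$ is the $(j+1)$-fold tail sum of $b$ at $0$, (8) follows.

*Bounds on $\bar k$.* We have $e_n=e_n^{-i}+\kappa_ie_{n-1}^{-i}$, so $e_n^{-i}/e_n$ is nonincreasing in $n$. This ratio equals $\mathsf P(i\notin S\mid |S|=n)$. Conditioning on $i\in S$ therefore cannot lower the mean of $|S|$, and $\bar k\ge W$.

For the upper bound, replace $e_n^{-i}$ by $e_n$ in (7), and then multiply by the increasing function $v(k)$. Both steps move the law upward in likelihood-ratio order. By (5), the resulting law of $n$ is proportional to $\varphi(n-M)\,n!\,e_n$, and hence to $n\,\mathsf P(|S|=n)$. Thus
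$$\bar k\le\frac{\mathsf E|S|^2}{\mathsf E|S|}-M+1=W+1+\frac{\operatorname{Var}_{\mathsf P}|S|}{M+W}.$$
Under $\mathsf P$, the law of $j=|S|-M$ is proportional to
$$(M+j)!\,e_{M+j}\cdot(j+2)\cdot\frac{j+1}{M+j},$$
a product of log-concave sequences. Applying $T_0T_2\le T_1^2$ to it gives $\mathsf E(j+1)(j+2)\le2(W+1)^2$, that is, $\operatorname{Var}_{\mathsf P}|S|\le W(W+1)$. Hence $\bar k\le2W+1$.

*Second moments.* Now take $b_k=n!\,e_n^{-i}$ with $n=M-1+k$, so that $\mathsf P_i(k)=\varphi(k)b_k/(2T_2)$. Then $\bar k+3=3T_3/T_2$. By (8),
$$\alpha:=\mathsf E_i\frac2{k+2}=\frac{T_1}{T_2}\le\frac{T_2}{T_3}=\frac3{\bar k+3},\qquad \mathsf E_i\frac4{(k+2)^2}\le\frac{2T_0}{T_2}\le2\alpha^2 .$$
So $v(k)=1-2/(k+2)$ has mean $1-\alpha$ and standard deviation at most $\alpha$. Their ratio satisfies $\alpha/(1-\alpha)\le3/\bar k\le3/W$. Finally,
$$\mathsf E_i(k+3)(k+4)=\frac{12T_4}{T_2}\le12\Bigl(\frac{T_3}{T_2}\Bigr)^2=\frac43(\bar k+3)^2,$$
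which rearranges to the last claim. ∎

### 6.4 The AoI under SQ

*Proof of Theorem 2.* Fix a device and write $p,r,\mu,\theta$ for its parameters. In one cycle, let $G$ be its number of attempts, which is geometric with mean $1/p$. Let $D$ be the number of services during its sleep. The cycle contains
$$Y=MG+R\quad\text{services, where}\quad R=D+B,\qquad B=\sum_{l=1}^Gk_l .$$
All moments of $Y$ are finite, since $Y\le D+NG$ and the service rate is at most one. By Lemma 3, $\mathbb EY=M/\mu$. Hence $\mathbb E[R/M]=1/\mu-1/p=\tau$ and $\mathbb ED\le M/\mu$.

*Step 1: time in the queue.* Given the history up to the $l$th visit, the number of remaining attempts is geometric with mean $1/p$. Lemma 2(c) and Cauchy–Schwarz therefore give $\mathbb EB=\bar k/p$ and
$$\mathbb EB^2\le\sum_{l\ge1}\mathbb E\bigl[G\,k_l^2\,\mathbf 1\{G\ge l\}\bigr]=\mathbb EG^2\cdot\mathsf E_ik^2\le\frac{2}{p^2}\,\mathsf E_ik^2 .$$
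By Lemma 4 and $W\ge5$,
$$p^2\operatorname{Var}B\le\tfrac53(2W+1)^2+2(2W+1)\le9W^2. \tag{9}$$

*Step 2: time asleep.* Let $A$ be the virtual duration of the sleep, which has mean $\theta$ and variance $\theta^2/L$. With $\bar v=\mathsf E_iv(k)$, write
$$D=\Bigl(D-\int_0^Av(K)\,du\Bigr)+\int_0^A(v(K)-\bar v)\,du+\bar vA .$$
The first term is a compensated counting process evaluated at a stopping time of finite mean. It has mean zero and second moment $\mathbb ED=\theta\bar v$. For the second term, Cauchy–Schwarz, the bound $|v-\bar v|\le1$, and Lemma 2(b) give
$$\mathbb E\Bigl(\int_0^A(v-\bar v)\,du\Bigr)^2\le\mathbb E\Bigl[A\int_0^A(v-\bar v)^2du\Bigr]\le\theta^2\operatorname{Var}_{\mathsf P_i}v+\mathbb E\bigl[A\,|A-\theta|\bigr].$$
The parameters $\theta_i$ and the laws $\mathsf P_i$ do not depend on $L$. So, as $L\to\infty$, Lemma 4 yields
$$\operatorname{sd}D\le\sqrt{\mathbb ED}+\frac3W\,\mathbb ED+o(1). \tag{10}$$

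Let $s=\operatorname{sd}(R/M)$. Combining (9) and (10),
$$\mu s\le\sqrt{\frac\mu M}+\frac3W+\frac{3Wr}{M}+o(1).$$
Since $\mu/M\le r/M<\varepsilon$, we can fix a finite $L$ such that $\mu s\le7\sqrt\varepsilon$ for every device.

*Step 3: from services to slots.* A cycle that starts at service $n$ lasts $X=\lceil(n+Y)/M\rceil-\lceil n/M\rceil$ slots. By Lemma 2(d), $X$ is the unbiased rounding of $G+R/M$. Therefore
$$\operatorname{Var}X=\operatorname{Var}(G+R/M)+\mathbb E\,\psi(R/M)\le\Bigl(\frac{\sqrt{1-p}}p+s\Bigr)^2+\psi(\tau)+s .$$
Using $2\sqrt{1-p}+p\le2$, we obtain
$$\operatorname{Var}X\le\frac{1-p}{p^2}+\psi(\tau)+\frac{2s}p+s^2 .$$
By (1) and (2), the AoI is at most $H(p,\mu)+\mu s/p+(\mu s)^2/(2\mu)$. This proves the first bound in (4), and the second follows from (3). ∎

Steps 1 and 2 use only the distribution of the queue length, and never its mixing time. This is why arbitrarily weak neighbors do no harm.

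### 6.5 Tightness of the gap

**Theorem 3.** *Let $N\ge2M$. Suppose that all devices have the same success probability $p\le1/2$ and that $\tau=(N-M)/(Mp)$ is an integer. Put $\mu=Mp/N$ and $\varepsilon=1/(N-M)$. Under every policy, the mean of the $N$ AoIs is almost surely at least*
$$H(p,\mu)+\frac{\sqrt\varepsilon}{26}+\frac{\varepsilon}{320\,\mu}.$$

The choice $\tau=\lceil2(N-M)/M\rceil$ gives $p\in[1/3,1/2]$. Hence, for every $N\ge2M$, there is a network in which the additive gap in (4) is optimal up to an absolute constant.

*Proof.* Put $\Delta=N-M$, and assume without loss of generality that every slot has $M$ transmissions. The number $C_k$ of deliveries in the last $k$ slots is then $\mathrm{Bin}(kM,p)$. The number $n_k$ of devices with age above $k$ is at least $N-C_k$. At most $n_k-(n_k-M)^+$ of these devices are scheduled.

Take time averages $\bar n_k$ as in Theorem 1. They satisfy
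$$\bar n_k\ge N-kMp,\qquad \bar n_{k+1}\ge(1-p)\bar n_k+p\,\mathrm E(\Delta-C_k)^+ .$$
In Lemma 1, $N\nu_k=N-kMp$ for $k\le\tau$, and $\nu_{k+1}=(1-p)\nu_k$ for $k\ge\tau$. Subtracting and summing gives
$$\sum_k\bar n_k-NH(p,\mu)\ge\sum_{k\ge\tau}\mathrm E(\Delta-C_k)^+ .$$

Let $V=\Delta-C_\tau$. By Jensen's inequality, and then the trapezoid bound for a convex function, the right side is at least
$$\sum_{j\ge0}\mathrm E(V-jMp)^+\ge\frac{\mathrm E[(V^+)^2]}{2Mp}+\frac{\mathrm EV^+}2 .$$
The variable $V$ is centered and has variance $\sigma^2=\Delta(1-p)\ge\Delta/2$. Its fourth moment is at most $3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathrm E|V|\ge\sigma/\sqrt5$, so $\mathrm EV^+\ge\sqrt{\Delta/40}$. The total gap is thus at least $\Delta/(80Mp)+\sqrt{\Delta/160}$. Divide by $N$ and use $N\le2\Delta$. ∎

## 7 Applications and Analysis

### 7.1 AoI minimization with throughput constraints

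Consider minimizing a positively weighted sum of AoIs under hard throughput constraints, or with nonnegative penalties that grow with the violation (Examples 1 and 2 of [1]). Replace $(m_i,h_i)$ by $(p_ir_i,H(p_i,p_ir_i))$, and optimize over $r\in(0,1]^N$ with $\sum_ir_i\le M$. This program is convex when the penalties are, and its value is a lower bound by Theorem 1.

If its solution has $r_{\max}<1$, Theorem 2 gives the approximation ratio $1+14r_{\max}\sqrt\varepsilon+49\varepsilon$. On one channel with small $r_{\max}$, this replaces the factor two of [4] by $1+O(r_{\max})$, for arbitrary success probabilities.

### 7.2 Proportional fairness and admission control

Example 3 of [1] maximizes $\sum_i(\log m_i-\log h_i)$. By Theorem 1, (3) and concavity, this utility is at most
$$U=\sum_i\log(2p_i^2M^2/N^2).$$
Uniform random scheduling attains $U-N\log2$. For $N\ge2M$, Theorem 2 with $r_i=M/N$ attains at least
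$$U-\sum_i\bigl(2r_i+14r_i\sqrt\varepsilon+49\varepsilon\bigr)\ \ge\ U-16M-98 .$$
The loss in total utility is therefore bounded independently of $N$ and the $p_i$.

For admission control (Example 4 of [1]), the BS tests whether $\sum_ix_i\le M$. A rejected set of devices is infeasible. An accepted set with all $x_i<1$ can be served with its AoI limits relaxed by the factor in (4).

### 7.3 Comparison with the second-order bounds

The analysis in [1] replaces the AoI by $\frac1{2\mu_i}+\frac12+\frac{\sigma_i^2}{2\mu_i^2}$, where $\sigma_i^2$ is the temporal variance, and requires
$$\sum_i\frac{\sigma_i}{p_i}\ge\Bigl(\sum_ir_i\bigl(1/p_i-1\bigr)\Bigr)^{1/2}. \tag{11}$$
Two examples with $M=1$ show that this replacement can err in both directions. Neither contradicts the results of [1] on temporal variance.

*The outer bound can overstate the AoI.* Let $r_i=1/N$, with $p_i=1/2$ for $i<N$ and $p_N=q$. By Theorem 2, the throughputs $\mu_i$ are feasible together with AoI bounds $h_i=(1+O(1/N))/(2\mu_i)$, where $h_1,\dots,h_{N-1}$ do not depend on $q$.

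Under the approximation, these bounds keep the first $N-1$ terms on the left of (11) bounded as $q\to0$. Then (11) forces $\sigma_N^2\ge(1-o(1))\mu_N$, and hence $h_N\ge(1-o(1))/\mu_N$. Letting $q\to0$ and then $N\to\infty$, the predicted minimum approaches twice an AoI that SQ achieves.

*The policy of [1] can exceed its predicted AoI by an unbounded factor.* Let all $p_i=1/2$. Take $n\ge2$ devices with $\mu_i=1/(4n)$ and $n^2$ devices with $\mu_i=1/(4n^2)$. The choice $\sigma_i=\mu_i$ gives equality in (11) and predicts AoI $2n+1$ for the first group.

The variance-weighted deficit policy then serves the smallest value of $c_i/\mu_i$, where $c_i$ counts past deliveries. For a device in the first group, the deliveries made at counts $jn-1$ and $jn+1$ enclose all $n^2$ second-group deliveries made at count $j$. These two inter-delivery times add at least $n^4/4$ to its cumulative age, once every $4n^2$ slots on average. Its AoI is thus at least $n^2/16$, whereas Theorem 2 gives $2n+O(1)$.

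### 7.4 Channel-dependent success probabilities

In the model of [2], device $i$ succeeds on channel $j$ with probability $p_{ij}$, and each slot schedules a matching of devices to channels. Put $d_i=\max\{m_i,1/(2h_i)\}$.

**Theorem 4.** *If $\{(m_i,h_i)\}$ is feasible, there are $f_{ij}\ge0$ with*
$$\sum_jf_{ij}=1\quad\forall i,\qquad\sum_if_{ij}\,d_i/p_{ij}\le1\quad\forall j. \tag{12}$$
*Conversely, suppose that (12) has a solution supported on pairs with $d_i/p_{ij}\le\delta$, where $\delta\le1/(4M)$. Then $\{(m_i,(1+C\delta)h_i)\}$ is feasible, for an absolute constant $C$.*

*Proof.* As in Theorem 1, a device with delivery frequency $\mu_i$ has $h_i\ge\sum_k(1-k\mu_i)^+\ge1/(2\mu_i)$. So $\mu_i\ge d_i$, and (12) holds with $f_{ij}$ equal to the fraction of its deliveries made on channel $j$.

For the converse, take a vertex of (12) on the allowed support. It has at most $N+M$ nonzero entries, so at most $M$ devices are split between channels. Assign these devices independently with probabilities $f_{ij}$. Their total load $B_j$ on channel $j$ satisfies $B_j\le M\delta\le1/4$ and $\operatorname{Var}B_j\le M\delta^2/4\le\delta/16$.

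Let $\xi_j=(1-B_j)/(1-\mathrm EB_j)\in[3/4,4/3]$. Then
$$\mathrm E\xi_j=1,\qquad \mathrm E[1/\xi_j]=1+\mathrm E\bigl[(\xi_j-1)^2/\xi_j\bigr]\le1+\delta .$$
For each assignment, give a split device throughput $d_i$, and an unsplit device on channel $j$ throughput $\xi_jd_i$. Every channel then has load at most one and individual airtimes at most $4\delta/3$. Theorem 2 and (3), applied to each channel, give each device an AoI of at most $(1+O(\delta))/2$ divided by its assigned throughput. Averaging over assignments gives throughput $d_i$ and AoI at most $(1+O(\delta))/(2d_i)$.

To realize this average, in round $n$ run each assignment of probability $\pi$ for $\lceil n\pi\rceil$ slots, resuming its policy where it paused. There are $O(\sqrt T)$ switches by time $T$. Each policy's inter-delivery times have a finite eighth moment, so the longest one begun by time $T$ is almost surely $O(T^{1/8})$. Eventually every run contains a delivery of every device. Switching therefore changes the cumulative age by $O(T^{3/4})=o(T)$. ∎

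## 8 Conclusions

When $r_{\max}/(M(1-r_{\max}))$ is small, the throughput-AoI capacity region is nearly described by one constraint: the private-channel airtime demands must sum to at most $M$. The sleep-and-queue policy achieves this with no throughput loss, for every device at once and for arbitrary success probabilities. Its AoI gap has the optimal worst-case order for $N\ge2M$. The best constants, the optimal gap for a given vector of success probabilities, and the case of channels with memory are not determined here.
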